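# OPTIMAL STEERING WITHOUT COST OVERSHOOT IN CONVEX SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A phase I method usually has to raise the cost in order to become feasible. We ask how quickly it can do so if it may never evaluate a point whose cost exceeds the unknown optimal value by more than $\delta$. We consider convex semi-infinite problems with Lipschitz gradients, on a bounded domain, with known constants. For these we determine the dimension-independent number of first order evaluations up to a constant factor, provided that the bound on the necessary cost increase is at least a logarithmic multiple of $\delta$. When the cost and feasibility tolerances both equal $\varepsilon$ and the other constants are fixed, this number has order $\varepsilon^{-1/2}\ln(1/\varepsilon)$. For an explicitly known cost it has order $[\varepsilon^{-1}\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)]^{1/2}$. The upper bounds come from a deterministic steering rule and need no constraint qualification. The lower bounds also hold for randomized methods.

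## KEY WORDS

semi-infinite optimization, phase I methods, steering, cost overshoot, oracle complexity.

## 1. INTRODUCTION

Phase I - phase II methods start from a possibly infeasible point $x_0$ and solve problems such as

$$\psi^*=\min\{\psi^0(x)\mid \psi^j(x)\le 0,\ j=1,\dots,m,\ x\in X\},\qquad \psi^j(x)=\max_{y\in Y_j}\phi^j(x,y).\tag{1.1}$$

They were introduced in [Pol.1] because a search for feasibility that ignores the cost may end at a very expensive point. Polak and He [Pol.2] unified the two phases, and used a steering parameter $\gamma$ to limit the cost increase in each iteration. They showed, for strongly convex problems with a strictly feasible point, that a large $\gamma$ gives feasibility in finitely many iterations. They attributed the good numerical behavior of their method to the small amount of cost that it gives up on the way.

This suggests a question. *How fast can a method approach feasibility if it must never give up more cost than necessary?* We call a method *$\delta$-frugal* if every point at which it evaluates the problem functions satisfies $\psi^0(x)\le\psi^*+\delta$. The requirement is natural when a design must be built, at its cost, in order to be tested. It mirrors the requirement in experimental optimization that all trials be feasible [Bun.1]. The difficulty is that $\psi^*$ is unknown, so a frugal method must prove that an expense is unavoidable before incurring it. We will see that on suitably scaled convex problems the Polak-He method is frugal when $\gamma$ is small. Its guaranteed rate of progress, however, is then small as well.

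In this paper we answer the question for convex problems. Let $X$ have diameter at most $D$, let $L_0$ and $L_1$ be Lipschitz constants for the gradients of the cost and constraint functions $\phi^j(\cdot,y)$, and let $0\le\psi^*-\psi^0(x_0)\le\Delta$. These constants are given to the method. Define

$$N_0=D\sqrt{L_0/\delta},\qquad N_1=D\sqrt{L_1/\varepsilon},\qquad q=\min\{k\in\{1,2,\dots\}\mid k^k\ge\Delta/\delta\}.\tag{1.2}$$

Thus $q\sim\ln(\Delta/\delta)/\ln\ln(\Delta/\delta)$ as $\Delta/\delta\to\infty$. Suppose that $\Delta/\delta\ge\ln(1+N_0)$. We prove that, in the worst case over all dimensions, the number of evaluations needed by the best $\delta$-frugal method to reduce the constraint violation to $\varepsilon$ has the exact order

$$1+N_0\ln(1+N_0)+\min\{N_1\sqrt q,\ N_1^2\}.\tag{1.3}$$

The logarithm in the second term is necessary even for one smooth cost and one affine constraint, where $O(1+N_0)$ evaluations suffice if overshoot is allowed. The third term is necessary even for a known piecewise linear cost and one smooth constraint. It shows that acceleration is lost entirely when no overshoot at all is allowed.

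The closest earlier results concern level-set methods, which locate $\psi^*$ by root finding [Lem.1, Nes.1]. Those of [Ara.1] approach $\psi^*$ from below. They are frugal when the cost is explicit and the subproblem solver stays in its level sets, and they multiply the work of one subproblem by a full logarithm. The bisection methods of [Wan.1, Zha.1] use $O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ evaluations without a constraint qualification, but they test levels above $\psi^*$. The bounds without logarithms in [Zha.2, Den.1] depend on a Lagrange multiplier. For explicit costs ($L_0=0$), (1.3) replaces the logarithmic factor by $\sqrt q$ and shows that no frugal method can do better. For general costs, it matches the order of the bisection bound while keeping every evaluation frugal. We have found no earlier lower bound that accounts for frugality.

Section 2 sets up the problem. Sections 3 and 4 present and analyze the algorithm, and Section 5 contains the lower bounds.

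## 2. PRELIMINARY RESULTS

We assume throughout that the sets $Y_j$ are compact, that $\phi^j$ and $\nabla_x\phi^j$ are continuous, and that each $\phi^j(\cdot,y)$ is convex on $\mathbb R^n$. Its gradient has Lipschitz constant $L_0$ if $j=0$, and $L_1$ if $j\ge1$. We write $\psi=\max_{j\ge1}\psi^j$ and $\psi_+=\max\{\psi,0\}$, and we let $x^*$ denote a solution of (1.1). The linearizations at a point $p$ are

$$\bar\psi^j_p(x)=\max_{y\in Y_j}\{\phi^j(p,y)+\langle\nabla_x\phi^j(p,y),x-p\rangle\},\qquad\bar\psi_p=\max_{j\ge1}\bar\psi^j_p .$$

They are convex, and

$$0\le\psi^0(x)-\bar\psi^0_p(x)\le\tfrac12L_0\|x-p\|^2,\qquad 0\le\psi(x)-\bar\psi_p(x)\le\tfrac12L_1\|x-p\|^2.\tag{2.1}$$

We first show how steering limits overshoot in the Polak-He method [Pol.2, Algorithm 3.2], for which $X=\mathbb R^n$. That method uses the functions

$$F_z(x)=\max\{\psi^0(x)-\psi^0(z)-\gamma\psi_+(z),\ \psi(x)-\psi_+(z)\},$$

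$$\hat F_z(x)=\max\{\bar\psi^0_z(x)-\psi^0(z)-\gamma\psi_+(z),\ \bar\psi_z(x)-\psi_+(z)\}+\tfrac12\|x-z\|^2 .$$

At an iterate $z$, it computes the minimizer $z+h$ of $\hat F_z$ and the minimum $\theta\le0$. It then backtracks from $\lambda=1$ until $F_z(z+\lambda h)\le\alpha\lambda\theta$, where $\alpha\in(0,1)$.

**Proposition 2.1 :** Suppose that $X=\mathbb R^n$, that $x^*$ exists, that $L_0,L_1,\gamma\le1$, and that $\psi^0(x_0)\le\psi^*$. Let

$$R=\sup\{\|x-x^*\|\mid\psi^0(x)\le\psi^*,\ \psi_+(x)\le\psi_+(x_0)\}.$$

Then every point evaluated by the Polak-He method has cost at most $\psi^*+\gamma R^2/2$.

**Proof :** By (2.1), $F_z\le\hat F_z\le F_z+\frac12\|\cdot-z\|^2$. Hence $F_z(z+h)\le\theta$, the unit step is accepted, and $\psi_+$ does not increase.

Let $u=\psi^0(z)-\psi^*$, $u_-=\max\{-u,0\}$ and $d=x^*-z$. Convexity gives $F_z(z+\gamma d)\le\gamma u_--\gamma\psi_+(z)$. Since $\hat F_z$ is strongly convex with modulus 1,

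$$\theta+\tfrac12\|\gamma d-h\|^2\le\gamma u_--\gamma\psi_+(z)+\tfrac12\|\gamma d\|^2 .$$

Therefore

$$\psi^0(z+h)-\psi^0(z)\le\theta+\gamma\psi_+(z)\le\gamma u_-+\gamma\langle d,h\rangle-\tfrac12\|h\|^2\le\gamma u_-+\tfrac\gamma2\big(\|d\|^2-\|d-h\|^2\big).$$

Let $V(x)=\psi^0(x)-\psi^*+\frac\gamma2\|x-x^*\|^2$. If $u\ge0$, we obtain $V(z+h)\le V(z)$. If $u<0$, we obtain $V(z+h)\le(1-\gamma)u+\frac\gamma2\|d\|^2\le\gamma R^2/2$. Since $V(x_0)\le\gamma R^2/2$, the result follows by induction. ■

To compare all frugal methods, we fix $D,\delta,\varepsilon>0$, $L_0,L_1\ge0$ and $\Delta\in[0,\infty]$. When $\Delta=\infty$ we set $q=\infty$, and omit from each minimum the entry containing $q$.

**Definition 2.1 :** Problem (1.1), with starting point $x_0\in X$, is *admissible* if $X$ is compact and convex with diameter at most $D$, the problem is feasible, and

$$\psi^0(x_0)\le\psi^*\le\psi^0(x_0)+\Delta.\tag{2.2}$$

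An *evaluation* at $p\in X$ returns $\phi^j(p,y)$ and $\nabla_x\phi^j(p,y)$ for all $j$ and $y$.

A *method* is given $X$, $x_0$ and the constants. It chooses each evaluation point in $X$ as a measurable function of the earlier answers and of a random seed, and it outputs its last evaluation point. It is *$\delta$-frugal* if, on each admissible problem, with probability one, all its evaluation points satisfy $\psi^0(p)\le\psi^*+\delta$.

We denote by $\mathcal N$ the least $T$ for which some $\delta$-frugal method, on every admissible problem of any dimension, outputs within $T$ evaluations a point with $\psi\le\varepsilon$, with probability at least $1/2$. ■

**Remark 2.1 :** Only evaluations are counted, and convex subproblems built from them are solved exactly. An explicitly known convex cost corresponds to $L_0=0$, since on $X$ it is the maximum of a compact family of affine functions. The first inequality in (2.2) can always be arranged by replacing $\psi^0$ with $\max\{\psi^0,\psi^0(x_0)\}$. Frugality then refers to the larger of the initial and the optimal cost. ■

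All constants implied by $O(\cdot)$ are absolute.

## 3. THE ALGORITHM

The algorithm repeatedly aims at a set $\{x\in X\mid\psi^0(x)\le t,\ \psi(x)\le b/2\}$, where $b$ bounds the violation. If $\psi(z)=b>0$ and $t=\psi^0(z)+(\gamma-\frac12)b$, this is the level set $\{x\in X\mid F_z(x)\le-b/2\}$. Choosing $t$ therefore amounts to choosing the steering parameter.

The following subprocedure either moves toward such a set or proves it empty. Its iteration is the accelerated level projection of [Lan.1], in the form given in [Den.1], with constant weights. The emptiness test is familiar from subgradient level methods [Kiw.1].

**Procedure 3.1 (Run) :**

*Data :* $x\in X$, levels $t,l\in\mathbb R$, integers $\nu\ge1$ and $\bar k\ge1$.

*Step 0 :* Set $\tau=1/\nu$, $k=0$ and $\xi_0=z_0=x$.

*Step 1 :* Evaluate at $p_k=(1-\tau)\xi_k+\tau z_k$, and set
$$Q_k=\{w\in X\mid\bar\psi^0_{p_k}(w)\le t,\ \bar\psi_{p_k}(w)\le l\}.$$

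*Step 2 :* If $Q_k\neq\emptyset$, let $z_{k+1}$ be the projection of $z_k$ on $Q_k$. If $Q_k=\emptyset$, or if $\sum_{i=0}^k\|z_{i+1}-z_i\|^2>D^2$, return $\xi_k$ and report *failure after $k$ moves*.

*Step 3 :* Set $\xi_{k+1}=(1-\tau)\xi_k+\tau z_{k+1}$ and increase $k$ by one. If $k=\bar k$, return $\xi_k$ and report *success after $k$ moves*. Otherwise go to Step 1. ■

**Lemma 3.1 :** Let $e_0=L_0D^2/(2\nu^2)$ and $e_1=L_1D^2/(2\nu^2)$.

(i) If the run fails, then no $w\in X$ satisfies $\psi^0(w)\le t$ and $\psi(w)\le l$.

(ii) Each constructed point $\xi_k$ satisfies

$$\psi^0(\xi_k)-t\le(1-\tau)^k[\psi^0(x)-t]+e_0,\qquad\psi(\xi_k)-l\le(1-\tau)^k[\psi(x)-l]+e_1.\tag{3.1}$$

(iii) For each evaluation point $p$ there is a $k\in\{0,\dots,\bar k\}$ such that

$$\psi^0(p)-t\le(1-\tau)^k[\psi^0(x)-t]+5e_0.\tag{3.2}$$

**Proof :** (i) Such a $w$ would lie in every $Q_k$, by (2.1). Then $\|z_{k+1}-z_k\|^2\le\|z_k-w\|^2-\|z_{k+1}-w\|^2$, so the sum in Step 2 could not exceed $D^2$.

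(ii) We have $\xi_{k+1}-p_k=\tau(z_{k+1}-z_k)$. By (2.1) and the convexity of $\bar\psi^0_{p_k}$,

$$\psi^0(\xi_{k+1})\le(1-\tau)\psi^0(\xi_k)+\tau t+\tfrac12L_0\tau^2\|z_{k+1}-z_k\|^2 .$$

Over the completed moves, the last terms add up to at most $e_0$. The proof for $\psi$ is the same.

(iii) The claim is clear for $p_0=x$. For $1\le k<\bar k$,

$$p_k=(1-\tau)^2\xi_{k-1}+[1-(1-\tau)^2]z_k,\qquad p_k-p_{k-1}=\tau(z_k-\xi_k)+\tau(z_k-z_{k-1}).$$

Thus $\|p_k-p_{k-1}\|\le2\tau D$. Using (2.1) at $p_{k-1}$ and the inclusion $z_k\in Q_{k-1}$, we get

$$\psi^0(p_k)-t\le(1-\tau)^2[\psi^0(\xi_{k-1})-t]+4e_0.$$

Now (3.1) gives (3.2), with exponent $k+1\le\bar k$. ■

The algorithm maintains a proven lower bound $a$ on $\psi^*$. For a violation bound $b$, it uses runs with

$$\nu(b)=1+\Big\lfloor3N_0+\min\{10\sqrt{q\beta},\ 16\beta\}\Big\rfloor,\qquad\beta=L_1D^2/b.\tag{3.3}$$

**Algorithm 3.1 (Frugal Phase I Method) :**

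*Parameters :* $L_0,L_1,D,\Delta,\delta,\varepsilon$.

*Data :* $x\in X$, $a\in\mathbb R$ and $b\ge0$ such that

$$a\le\psi^*\le a+\Delta,\qquad\psi^0(x)\le a+\delta/2,\qquad\psi(x)\le b.\tag{3.4}$$

*Step 0 :* If $b\le\varepsilon$, evaluate at $x$ and stop. Otherwise set $\bar t=a+\delta/2$, $\nu=\nu(b)$ and $K=0$.

*Step 1 :* Evaluate at $x$. Replace $a$ by the larger of $a$ and $\min\{\bar\psi^0_x(w)\mid w\in X,\ \bar\psi_x(w)\le0\}$. Set $t=a+\delta/4$.

*Step 2 (safe run) :* Run from $x$ with levels $(t,b/2)$ and $\bar k=\nu$. Replace $x$ by the returned point, and add the number of moves to $K$. On success, go to Step 5. On failure, set $\sigma=\max\{t-\bar t,0\}$ and $a=t+\sigma$.

*Step 3 (look-ahead run, omitted if $\nu<q$) :* Run from $x$ with levels $(t+q\sigma,b/2)$ and $\bar k=\lfloor\nu/q\rfloor$. Update $x$ and $K$ as in Step 2. On failure, set $a=t+q\sigma$.

*Step 4 :* If $K<\nu$, go to Step 1.

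*Step 5 :* Replace $b$ by $3b/4$ and go to Step 0. ■

A *stage* extends from Step 0 to Step 5. Within a stage, a new *cycle* begins at each visit to Step 1.

**Remark 3.1 :** The level of a look-ahead run may be far above $\psi^*$. The run is nevertheless frugal, because it travels at most a fraction $1/q$ of the way to its target. If it succeeds, it completes about $1/q$ of the stage. If it fails and $\sigma>0$, it multiplies the proven cost increase $a-\bar t$ by $q+1$. A similar balance between two kinds of progress occurs in the analysis of Newton's method for fractional programs [Rad.1]. ■

**Lemma 3.2 :** Suppose that (3.4) holds at the beginning of a stage. Then $a$ does not decrease during the stage, and $a\le\psi^*$ and $\psi^0(x)\le a+\delta/2$ hold after each step. Every evaluation point of the stage has cost at most $\psi^*+\delta$.

**Proof :** By (3.3), $e_0\le\delta/18$. We check the steps in turn. Step 1 preserves the assertions, because $x^*$ is feasible for its subproblem and $\bar\psi^0_x(x^*)\le\psi^*$.

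The safe run starts with $\psi^0(x)-t\le\delta/4$. By (3.2), its evaluation points have cost at most $a+\delta/2+5e_0\le\psi^*+\delta$. If it succeeds, then, since $(1-1/\nu)^\nu\le1/2$, it returns a point of cost at most $t+\delta/8+e_0\le a+\delta/2$.

If it fails, it returns a point with

$$\psi^0(x)\le t+\delta/4+e_0.\tag{3.5}$$

Lemma 3.1(i), applied to $x^*$, gives $\psi^*>t$. The midpoint of $x^*$ and the first point of the stage has violation at most $b/2$ and cost at most $(\psi^*+\bar t)/2$. Applying Lemma 3.1(i) to this midpoint gives $\psi^*>2t-\bar t$. Hence the new value $a=t+\sigma$ is a lower bound on $\psi^*$, and (3.5) gives $\psi^0(x)\le a+\delta/2$.

In the look-ahead run, $\lambda=1-(1-\tau)^k$ is at most $1/q$ for all $k\le\bar k$. By (3.5),

$$(1-\lambda)\psi^0(x)+\lambda(t+q\sigma)\le t+\sigma+\delta/4+e_0=a+\delta/4+e_0 .$$

By (3.1) and (3.2), the returned point has cost at most $a+\delta/4+2e_0\le a+\delta/2$, and the evaluation points have cost at most $a+\delta/4+6e_0\le\psi^*+\delta$. If this run fails, then $\psi^*>t+q\sigma\ge a$ by Lemma 3.1(i), so the update of $a$ is valid. ■

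## 4. RATE OF CONVERGENCE AND STEERING

Each run adds an error of at most $e_1$ to the violation, however many moves it makes. The analysis therefore rests on counting the changes of the steering level.

**Lemma 4.1 :** Suppose that (3.4) holds at the beginning of a stage. Then

(i) the stage has at most $\min\{\nu,6q\}$ cycles;

(ii) it uses at most $5\nu$ evaluations;

(iii) its last point satisfies $\psi(x)\le3b/4$.

**Proof :** (i) In a safe run, $p_0=x$ and $Q_0$ contains the minimizer from Step 1. Since $\|z_1-z_0\|\le D$, the run makes at least one move. Hence there are at most $\nu$ cycles, which settles the case $\nu<q$.

Let $\nu\ge q$. A successful look-ahead run adds $\lfloor\nu/q\rfloor\ge\nu/(2q)$ to $K$, so there are at most $2q$ such runs.

In the first cycle $t\ge\bar t-\delta/4$, and $t$ grows by at least $\delta/4$ from each cycle to the next. Thus $\sigma\ge\delta/4$ from the third cycle on. A failed look-ahead run in such a cycle sets $a-\bar t=(q+1)\sigma$, and all later values of $\sigma$ are at least this large. After $r\ge1$ such failures, therefore,

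$$(q+1)^r\delta/4\le a-\bar t\le\psi^*-\bar t<\Delta\le q^q\delta\le(q+1)^{q+1}\delta/4 .$$

Hence $r\le q$. Only the last cycle can lack a look-ahead run. The number of cycles is thus at most $2q+q+2+1\le6q$.

(ii) Before the last cycle $K<\nu$, and that cycle adds at most $2\nu$. Each run uses one evaluation per move, and one more if it fails. There are at most $2\nu$ runs, and the evaluation in Step 1 is also the first one of the safe run.

(iii) At the end of the stage, $K\ge\nu$. We apply (3.1) to the successive runs, all of which have $l=b/2$. By (i) and (3.3), their errors add up to at most $\min\{\nu,6q\}L_1D^2/\nu^2\le b/16$. Hence

$$\psi(x)-\frac b2\le\Big(1-\frac1\nu\Big)^K\frac b2+\frac b{16}\le\Big(\frac{\exp(-1)}2+\frac1{16}\Big)b\le\frac b4 .\qquad■$$

**Theorem 4.1 :** Suppose that the data of Algorithm 3.1 satisfy (3.4). Then all its evaluation points have cost at most $\psi^*+\delta$. It stops at a point with $\psi\le\varepsilon$ after

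$$O\big(1+(1+N_0)\ln(1+b/\varepsilon)+\min\{N_1\sqrt q,N_1^2\}\big)\tag{4.1}$$

evaluations, where $b$ is the initial violation bound.

**Proof :** By Lemmas 3.2 and 4.1, (3.4) holds at the beginning of every stage. There are $O(\ln(1+b/\varepsilon))$ stages. Number them backward from $j=0$. In stage $j$ we have $\beta\le(3/4)^jN_1^2$, so summing $5\nu(b)$ over the stages gives (4.1). ■

The initial violation may be arbitrarily large. We remove it from the bound by first applying the algorithm to an auxiliary problem.

**Lemma 4.2 :** On an admissible problem, $O((1+N_0)\ln(2+N_0))$ evaluations, all at points of cost at most $\psi^*+\delta$, suffice to find a $w\in X$ with

$$\psi^0(w)\le\psi^*+\delta/2,\qquad\psi(w)\le L_1D^2/2 .$$

**Proof :** Evaluate at $x_0$, and let

$$X'=\{w\in X\mid\bar\psi_{x_0}(w)\le0\},\qquad a=\max\Big\{\psi^0(x_0),\ \min_{X'}\bar\psi^0_{x_0}\Big\}.$$

The set $X'$ contains $x^*$, and $\psi\le L_1D^2/2$ on $X'$ by (2.1). The set

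$$\tilde X=\{(\pi x_0+(1-\pi)w,\ D\pi)\mid w\in X',\ 0\le\pi\le1\}$$

is compact and convex, with diameter at most $\sqrt2D$. On $\tilde X$, consider the single constraint $\pi\le0$ and the cost

$$\tilde\psi^0(x,D\pi)=\max\Big\{a,\ \max_{y\in Y_0}\big[\phi^0(x,y)+\pi(a-\phi^0(x_0,y))\big]\Big\}.$$

This problem has Lipschitz constants $L_0$ and $0$. Its optimal value is $\tilde\psi^*=\max\{a,\min_{X'}\psi^0\}$, and hence

$$a\le\tilde\psi^*\le\min\{\psi^*,\ a+L_0D^2/2\}.$$

An evaluation at $(x,D\pi)$ requires one evaluation of the original problem at $x$, and $\psi^0(x)\le\tilde\psi^0(x,D\pi)$.

The point $(x_0,D)$ has cost $a$ and violation 1. Apply Algorithm 3.1 from this point, with lower bound $a$, $b=1$, $\Delta=\infty$, cost tolerance $\delta/8$ and feasibility tolerance $1/(2+8N_0^2)$. By Theorem 4.1, the evaluations are as claimed. The output $(x,D\pi)$ satisfies $\pi\le1/(2+8N_0^2)$ and $\tilde\psi^0(x,D\pi)\le\tilde\psi^*+\delta/8$.

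Write $x=\pi x_0+(1-\pi)w$ with $w\in X'$. For each $y\in Y_0$, Lipschitz continuity of the gradient gives

$$(1-\pi)\phi^0(w,y)\le\phi^0(x,y)-\pi\phi^0(x_0,y)+\tfrac12\pi L_0D^2\le\tilde\psi^*+\delta/8-\pi a+\tfrac12\pi L_0D^2 .$$

Therefore $(1-\pi)[\psi^0(w)-\tilde\psi^*]\le\delta/8+\pi L_0D^2\le\delta/4$. Since $\pi\le1/2$, the result follows. ■

**Theorem 4.2 :** There is a deterministic $\delta$-frugal method which, on every admissible problem, finds a point with $\psi\le\varepsilon$ in

$$O\big(1+N_0\ln(1+N_0)+\min\{N_1\sqrt q,N_1^2\}\big)$$

evaluations.

**Proof :** Compute $w$ as in Lemma 4.2 and evaluate there. The data $x=w$, $a=\max\{\psi^0(x_0),\psi^0(w)-\delta/2\}$ and $b=L_1D^2/2$ satisfy (3.4), with $b/\varepsilon=N_1^2/2$. The result follows from Theorem 4.1 and the inequalities

$$(1+N_0)\ln(2+N_1)\le(1+N_0)\ln(2+N_0)+N_1,\qquad N_1\le1+\min\{N_1\sqrt q,N_1^2\}.\qquad■$$

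**Remark 4.1 :** If $\psi(\hat x)\le-s$ for some $\hat x\in X$ and $s\ge\varepsilon$, exact feasibility is obtained by applying the method to the constraint $\psi+\varepsilon\le0$. By convexity, this raises the optimal value by at most $(\varepsilon/s)[\psi^0(\hat x)-\psi^*]$. The same amount must be added to $\Delta$ and to the overshoot bound. ■

## 5. LOWER BOUNDS

We construct problems $\mathbf P_1,\dots,\mathbf P_M$ such that $\mathbf P_k$ cannot be told from its successors in $k\nu$ frugal evaluations. Until then, a frugal method must respect the optimal value of $\mathbf P_k$. This keeps it away from the region in which the later problems differ from $\mathbf P_k$.

The ingredients are standard: maxima of affine functions with orthogonal hidden directions [Nem.1], local smoothing [Guz.1], and a random choice of the directions [Woo.1]. The new step is the use of frugality to force $M$ such constructions to be explored one after another.

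Let $T=M\nu$ and $k(i)=\lceil i/\nu\rceil$. We call $\{i\mid k(i)=k\}$ the $k$-th *block*. Let $X$ be the unit ball in a space with points $x=(w,u)$, where $u\in\mathbb R^{Td}$. For $1\le i\le T$, let $v_i$ have independent, equally likely entries $\pm d^{-1/2}$ on the $i$-th group of $d$ coordinates of $u$, and zeros elsewhere. These vectors are always orthonormal.

We use a constant function $\ell_0$ and affine functions

$$\ell_i(x)=c_i+\langle a_i,w\rangle+G\langle v_i,u\rangle,\qquad1\le i\le T,$$

where $c_i$, $a_i$ and $G>0$ are not random. We take $d\ge16T^2/G^2$, write $g_i=\nabla\ell_i$, and define the Moreau envelopes

$$E_i(x)=\min_z\Big\{\max_{0\le l\le i}\ell_l(z)+\tfrac12\|z-x\|^2\Big\}.$$

Each $E_i$ is convex and has the 1-Lipschitz gradient $x-z$, where $z$ is the minimizer. For $i\le j$,

$$\ell_i(x)-\tfrac12\|g_i\|^2\le E_i(x)\le E_j(x)\le\max_{0\le l\le j}\ell_l(x).\tag{5.1}$$

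**Lemma 5.1 :** Suppose that

$$\ell_j(x)-\ell_i(x)+\max_{0\le l\le i}\langle g_i-g_j,g_l\rangle\le0\qquad\text{for all }j>i.\tag{5.2}$$

Then $E_i,\dots,E_T$ have the same value and gradient at $x$.

**Proof :** The minimizer defining $E_i(x)$ is $z=x-\bar g$, with $\bar g$ in the convex hull of $g_0,\dots,g_i$. By (5.2), $\ell_j(z)\le\ell_i(z)$ for $j>i$. Including these $\ell_j$ in the maximum leaves the objective unchanged at $z$ and does not lower it elsewhere. Hence the minimizer and the minimum are unchanged. ■

We call $x$ *$i$-blind* if $|\langle v_j,u\rangle|\le G/2$ for all $j\ge i$.

**Lemma 5.2 :** For $1\le k\le M$, let $\mathbf P_k$ be a problem on $X$ in which one function is $E_{k\nu}$, and whose other data depend neither on $k$ nor on the $v_i$. Let $\psi_k^*$ be its optimal value. Suppose that, for every choice of the $v_i$,

(a) all the $\mathbf P_k$ are admissible;

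(b) for $1\le i\le T$, every $i$-blind $x\in X$ whose cost in $\mathbf P_{k(i)}$ is at most $\psi^*_{k(i)}+\delta$ satisfies (5.2), and has $\psi(x)>\varepsilon$ in $\mathbf P_M$.

Then $\mathcal N>T$.

**Proof :** Consider a $\delta$-frugal method, with the convention that it repeats its last point after stopping. Let $x_i=(w_i,u_i)$, $1\le i\le T$, be its points in a fictitious experiment in which the $i$-th evaluation is answered using $E_i$.

The point $x_i$ depends only on the seed and on $v_1,\dots,v_{i-1}$. For $j\ge i$, the expectation of $\langle v_j,u_i\rangle^2$ is therefore at most $1/d$. By Chebyshev's inequality, with probability at least $1-4T^2/(dG^2)\ge3/4$, every $x_i$ is $i$-blind. With probability one, the method, given the same seed, is frugal on all of $\mathbf P_1,\dots,\mathbf P_M$. Assume that both events occur.

We show by induction that, on each $\mathbf P_k$ with $k\ge k(i)$, the first $i$ points and answers are those of the fictitious experiment. If the first $i-1$ answers agree, then the $i$-th point is $x_i$ on all these problems. Frugality on $\mathbf P_{k(i)}$ makes (b) applicable to $x_i$. By Lemma 5.1, the $i$-th answers agree as well.

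It follows from (b) that the first $T$ points on $\mathbf P_M$ all have $\psi>\varepsilon$. For some fixed choice of the $v_i$, this happens with probability at least $3/4$ over the seed. ■

**Theorem 5.1 :** There is an absolute constant $c>0$ such that, if $\Delta/\delta\ge\ln(1+N_0)$, then

$$\mathcal N\ge cN_0\ln(1+N_0).$$

The hard problems have a single smooth cost function and a single affine constraint, and are strictly feasible.

**Proof :** Since $\mathcal N\ge1$, we may assume that $N_0\ge17$. We scale the variables and the cost so that $D=2$ and $L_0=1$, and hence $\delta=4/N_0^2$. Let

$$\nu=\lfloor N_0/17\rfloor,\qquad M=1+\lfloor(\ln\nu)/6\rfloor,\qquad G=6\delta\sqrt\nu,\qquad s_k=2\delta\,4^k .$$

Then $72\nu^2\delta\le1$ and $4^M\le4\nu$, so that

$$2G^2\le\delta/\nu,\qquad s_k^2\le\delta\quad(k\le M).\tag{5.3}$$

Let $w\in\mathbb R$, $x_0=(1,0)$, $\ell_0=0$ and

$$\ell_i(x)=6\delta k(i)-\delta i/\nu-s_{k(i)}w+G\langle v_i,u\rangle .$$

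In block $k$, the constants $c_i$ lie in $[5\delta k,5\delta k+\delta)$. Problem $\mathbf P_k$ has cost $E_{k\nu}$ and constraint function $\psi(x)=2\varepsilon4^Mw$.

We verify (a). We have $E_{k\nu}\ge0$, and $E_{k\nu}(x_0)=0$ because all $\ell_i(x_0)\le0$. Consider the feasible point with $w=0$ and $u=-\nu^{-1/2}\sum_{k(i)=k}v_i$. There $\ell_i=c_i-6\delta$ in block $k$, and $\ell_i=c_i$ in the earlier blocks. By (5.1),

$$\psi_1^*=0,\qquad\psi_k^*\le5\delta(k-1)+\delta.\tag{5.4}$$

In particular, $0\le\psi_k^*\le6\delta(M-1)\le\delta\ln\nu\le\Delta$.

We verify (b). Let $x$ be as in (b), and let $k=k(i)$. By (5.1) and (5.4),

$$5\delta k-s_kw-\tfrac12G^2-\tfrac12(G^2+s_k^2)\le E_{k\nu}(x)\le5\delta(k-1)+2\delta .$$

With (5.3), this gives $s_kw\ge2\delta$. Hence $w\ge4^{-M}$ and $\psi(x)\ge2\varepsilon$.

For $j>i$, let $\rho=k(j)-k\ge0$. Then

$$\ell_j(x)-\ell_i(x)\le6\delta\rho-2\delta(4^\rho-1)-\delta/\nu+G^2\le-G^2 .$$

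The $w$-component of $g_i-g_j$ is nonnegative, and that of every $g_l$ is nonpositive. Hence $\langle g_i-g_j,g_l\rangle\le G^2$ for $l\le i$, which proves (5.2).

By Lemma 5.2, $\mathcal N>M\nu$, which has the required order. ■

On these problems the feasible set is known after one evaluation. The accelerated projected gradient method [Nes.1] then finds a feasible point of cost at most $\psi^*+\delta$ in $O(N_0)$ evaluations. The logarithm in Theorem 5.1 is therefore due to frugality alone.

**Theorem 5.2 :** There is an absolute constant $c>0$ such that

$$\mathcal N\ge c\min\{N_1\sqrt q,\ N_1^2\}.$$

The hard problems have a known piecewise linear cost and a single smooth constraint, and are strictly feasible.

**Proof :** We may assume that $N_1\ge30$. We scale the variables and the constraint so that $D=2$ and $L_1=1$, and hence $\varepsilon=4/N_1^2$. Let

$$M=\min\{\lceil q/41\rceil,\lfloor N_1^2/900\rfloor\},\qquad\nu=\Big\lfloor\frac{N_1}{30\sqrt M}\Big\rfloor,$$

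and let $s=10\varepsilon$, $G=s\sqrt\nu$ and $S=20M+1$. Then $M,\nu\ge1$ and $200M\nu^2\varepsilon\le1$, so that

$$2G^2\le\varepsilon/T,\qquad s^2\le\varepsilon/(2M).\tag{5.5}$$

Let $w\in\mathbb R^M$, $x_0=0$, $\ell_0=-\varepsilon$ and

$$\ell_i(x)=5\varepsilon-\frac{\varepsilon i}T-\frac{\varepsilon k(i)}M-s\sum_{r=k(i)}^Mw_r+G\langle v_i,u\rangle .$$

Problem $\mathbf P_k$ has constraint function $E_{k\nu}$ and cost

$$\psi^0(x)=\delta\max\{0,\ Sw_1,\ S^2w_2,\dots,S^Mw_M\}.$$

We verify (a). Take $u=-\frac12\nu^{-1/2}\sum_{k(i)=k}v_i$. If $k\ge2$, take $w_{k-1}=1/2$. Let all other components of $w$ vanish. This point lies in $X$, and there $\ell_i=c_i-5\varepsilon<0$ for $1\le i\le k\nu$. By (5.1), it is strictly feasible for $\mathbf P_k$. Hence

$$\psi_1^*=0=\psi^0(x_0),\qquad0\le\psi_k^*\le\delta S^{k-1}/2\quad(k\ge2).\tag{5.6}$$

If $M\ge2$ and $\Delta<\infty$, then $q-1\ge41(M-1)\ge S$, and so $S^{M-1}\le(q-1)^{q-1}<\Delta/\delta$. Thus (2.2) holds in all cases.

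We verify (b). Let $x$ be as in (b), and let $k=k(i)$. By (5.6), $\psi^0(x)\le\delta S^{k-1}$, and hence $w_r\le S^{k-1-r}$ for $r\ge k$. It follows that

$$s\sum_{r=k}^{k'}w_r\le\frac s{S-1}=\frac\varepsilon{2M}\qquad(k\le k'\le M).\tag{5.7}$$

By (5.1), (5.5) and (5.7),

$$E_T(x)\ge3\varepsilon-\tfrac12\varepsilon-\tfrac12G^2-\tfrac12(G^2+Ms^2)\ge\tfrac74\varepsilon>\varepsilon .$$

For $j>i$, let $\rho=k(j)-k$. The $w$-terms contribute $s\sum_{r=k}^{k+\rho-1}w_r$ to $\ell_j(x)-\ell_i(x)$. By (5.7), this is at most $\rho\varepsilon/(2M)$. Therefore

$$\ell_j(x)-\ell_i(x)\le-\frac\varepsilon T-\frac{\rho\varepsilon}{2M}+G^2\le-G^2-\rho s^2 .$$

Since $\langle g_i-g_j,g_l\rangle\le G^2+\rho s^2$ for $l\le i$, (5.2) holds.

By Lemma 5.2, $\mathcal N>M\nu\ge N_1\sqrt M/60$, which has the required order. ■

**Corollary 5.1 :**

(i) If $\Delta/\delta\ge\ln(1+N_0)$, then $\mathcal N$ lies between two positive absolute multiples of (1.3).

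(ii) Fix $D,L_1,\Delta\in(0,\infty)$ and $L_0\ge0$, and let $\delta=\varepsilon\to0$. Then $\mathcal N$ has the exact order

$$\frac{\ln(1/\varepsilon)}{\sqrt\varepsilon}\quad\text{if }L_0>0,\qquad\qquad\sqrt{\frac{\ln(1/\varepsilon)}{\varepsilon\ln\ln(1/\varepsilon)}}\quad\text{if }L_0=0 .$$

(iii) Let $\Delta>0$. A method that never evaluates a point of cost above $\psi^*$ on admissible problems needs, in the worst case, at least $cL_1D^2/\varepsilon$ evaluations to reach $\psi\le\varepsilon$. This holds even when $L_0=0$.

**Proof :** Part (i) combines Theorems 4.2, 5.1 and 5.2, and (ii) is a special case of (i). The method in (iii) is $\delta$-frugal for every $\delta>0$. We apply Theorem 5.2 with $\delta$ so small that $q\ge N_1^2$. ■

## 6. CONCLUSION

The steering parameter of Polak and He trades speed in phase I against the cost given up on the way. For convex problems with Lipschitz gradients, we have found the best speed compatible with never exceeding the optimal cost by more than $\delta$. Acceleration survives this requirement, with a logarithmic factor on the cost term and a factor $\sqrt q$ on the constraint term, until the latter reaches the unaccelerated rate.

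The results count evaluations and not the work in the subproblems. They assume known constants, and the lower bounds use high dimension. When $\Delta/\delta<\ln(1+N_0)$, Theorems 4.2 and 5.2 remain valid, but we have not determined the exact order of $\mathcal N$.
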